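# Short hardness proofs for robust two-stage path and matching problems under consistent selection constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main hardness theorem of Büsing and Schmitz on robust two-stage optimization under consistent selection constraints. It asserts that, with two demand scenarios, finding a feasible solution is strongly $\mathcal{NP}$-hard for the representative multi-selection, the shortest (simple, directed) path, and the perfect $b$-matching problem.

We give short proofs for paths and matchings that assume only the $\mathcal{NP}$-completeness of three-dimensional matching. They retain all restrictions of the original results: one fixed arc and a common end vertex for paths, and bipartite graphs with zero-one degree restrictions for matchings. The assertion on multi-selection is false unless $\mathcal P=\mathcal{NP}$, because feasibility can be decided in polynomial time. For this problem we prove a corrected statement: with two scenarios, minimizing the cost is $\mathcal{NP}$-hard and solvable in pseudo-polynomial time.

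**Keywords:** robust two-stage optimization, consistent selection constraints, three-dimensional matching, disjoint paths, perfect $b$-matching

## 1. Introduction

In two-stage robust optimization, some decisions are taken before the data are known and the others afterwards. Büsing and Schmitz [1] study a model of this kind in which the demand is uncertain. Every element of the ground set is either *fixed* or *free*. One solution is required for each demand scenario, and all these solutions must agree on the fixed elements.

Their main theorem [1, Theorem 3.1] asserts that two scenarios make feasibility strongly $\mathcal{NP}$-hard for three classical problems. Our contribution to each is as follows.

- **Perfect $b$-matching.** The proof in [1] starts from a satisfiability problem in which each literal occurs exactly twice. It uses an eight-cycle per variable, a vertex per clause, and a layer of dummy vertices. We take the incidence graph of a three-dimensional matching instance and subdivide one edge per triple. A single observation on paths of length three then proves both directions of the reduction. This is our main simplification.
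- **Shortest path.** The proof in [1] passes through an auxiliary problem and leaves the difficulty to a cited theorem on disjoint paths. We replace its two reductions by the addition of one vertex. We also include a short proof of the disjoint paths theorem, so that the argument is self-contained.
- **Representative multi-selection.** Here the assertion cannot hold as printed unless $\mathcal P=\mathcal{NP}$, since feasibility amounts to one inequality per subset. The result actually proved in [1, Theorem 4.1] is weak $\mathcal{NP}$-hardness of cost minimization. We recover it by a short calculation and show that, for two scenarios, it cannot be made strong unless $\mathcal P=\mathcal{NP}$.

Section 2 discusses earlier work, and Section 3 states the model and the theorem. Sections 4–6 treat selection, paths, and matchings, and can be read independently. Section 7 concludes. Appendix A contains the proof for disjoint paths.

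## 2. Related work

Consistency constraints between demand scenarios are studied for minimum cost flows by Büsing, Koster, and Schmitz [2], and for general combinatorial problems in [1]. Our theorem numbers and comments concerning [1] refer to its preprint version. The Partition instance in Section 4 is taken from [1]. So is the idea in Section 5 of letting one scenario force a fixed arc on the other.

For matchings, a closely related model is the simultaneous matching problem of Kutz, Elbassioni, Katriel, and Mahajan [8]. There, one edge set must induce a matching on each of several overlapping subgraphs. The argument closest to ours is due to Madarasi [9, Lemma 1]. He expresses three-dimensional matching by two overlapping matching conditions, each omitting one coordinate class, and attaches a chain of auxiliary vertices to each element of the remaining class. We use the same splitting, with one fixed edge per triple in place of the chains. Encoding a binary choice by a path of length three is a standard device in the tradition of Tutte's reduction from factors to perfect matchings [10].

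For paths, Fortune, Hopcroft, and Wyllie [4] prove that finding two vertex-disjoint paths in a digraph is $\mathcal{NP}$-complete. Their method is a stack of switches that the two paths traverse in opposite directions. Klimm and Matuschke [7, Appendix C] use a simplified switch to encode paths with forbidden pairs, a notion going back to Gabow, Maheshwari, and Osterweil [5]. Appendix A follows the same method with a switch built on a directed six-cycle. We claim no priority for that theorem or for simplifying the switch.

## 3. Problem formulation

We write $[k]=\{1,\dots,k\}$. Let $U$ be a finite set, partitioned into $U^{\rm fix}$ and $U^{\rm free}$, with costs $c:U\to\mathbb Z_{\ge0}$. Each scenario $\lambda\in[k]$ specifies a set $\mathcal X^\lambda\subseteq\mathbb Z_{\ge0}^U$ of solutions, where subsets of $U$ are identified with their characteristic vectors. A *robust solution* is a tuple $(x^1,\dots,x^k)$ with $x^\lambda\in\mathcal X^\lambda$ that obeys the *consistent selection constraints*

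$$x^1(e)=\dots=x^k(e)\qquad\text{for all } e\in U^{\rm fix}.$$

Its cost is $\max_{\lambda}\sum_{e}c(e)x^\lambda(e)$. An instance is *feasible* if it has a robust solution.

As in [1], the versions for representative multi-selection, shortest path, and perfect $b$-matching are called RobRS≡, RobSP≡, and RobPM≡. They are defined in Sections 4–6, where we prove the following theorem.

**Theorem 3.1.** *Let the number of scenarios be two.*

1. *For RobRS≡, one can find a robust solution, or decide that none exists, in polynomial time. Minimizing the cost is $\mathcal{NP}$-hard and solvable in pseudo-polynomial time.*
2. *Feasibility of RobSP≡ is strongly $\mathcal{NP}$-complete, even with one fixed arc and a common end vertex.*
3. *Feasibility of RobPM≡ is strongly $\mathcal{NP}$-complete, even on bipartite graphs with unit capacities and zero-one degree restrictions.*

The only outside fact used in the proof is the $\mathcal{NP}$-completeness of two problems of Karp [6].

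- **Three-dimensional matching (3DM).** Given disjoint sets $X,Y,Z$ of size $n$ and a set of triples $T\subseteq X\times Y\times Z$, is there a subset $S\subseteq T$ that covers every element of $X\cup Y\cup Z$ exactly once?
- **Partition.** Given positive integers $a_1,\dots,a_n$ with sum $2w$, do some of them have sum $w$?

In parts 2 and 3, a robust solution certifies feasibility, so both problems lie in $\mathcal{NP}$. The instances we construct for them have zero costs and contain no number larger than one. Their hardness is therefore strong.

## 4. Robust representative multi-selection problem

### 4.1. Notations and problem definition

**Definition 4.1 (RobRS≡).** The ground set is partitioned into subsets $P_1,\dots,P_r$. Scenario $\lambda$ prescribes demands $d^\lambda(P_i)\in\mathbb Z_{\ge0}$. Its solutions are the sets containing exactly $d^\lambda(P_i)$ elements of $P_i$ for each $i\in[r]$.

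We denote the numbers of fixed and free elements of $P_i$ by $\alpha_i$ and $\beta_i$, respectively.

### 4.2. Complexity

We first show why the selection case of [1, Theorem 3.1] needs a correction.

**Theorem 4.1.** *For any number of scenarios, one can find a robust solution of a RobRS≡ instance, or decide that none exists, in polynomial time.*

*Proof.* A choice of $z_i$ fixed elements of $P_i$ can be completed in scenario $\lambda$ exactly when $0\le d^\lambda(P_i)-z_i\le\beta_i$. Hence the admissible values of $z_i$ are the integers with

$$\max\Big\{0,\ \max_\lambda d^\lambda(P_i)-\beta_i\Big\}\ \le\ z_i\ \le\ \min\Big\{\alpha_i,\ \min_\lambda d^\lambda(P_i)\Big\}.$$

If this interval is empty for some $i$, the instance is infeasible. Otherwise, for each $i$, choose an admissible $z_i$ and any $z_i$ fixed elements of $P_i$. In scenario $\lambda$, add any $d^\lambda(P_i)-z_i$ free elements of $P_i$. ∎

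**Theorem 4.2.** *With two scenarios, cost minimization for RobRS≡ is $\mathcal{NP}$-hard and solvable in pseudo-polynomial time.*

*Proof.* Once an admissible $z_i$ is chosen, taking the cheapest fixed and the cheapest free elements of $P_i$ is best in both scenarios at once. Let $\gamma_i(z_i)\in\mathbb Z^2$ be the resulting pair of costs. The task is to minimize the larger coordinate of $\sum_i\gamma_i(z_i)$. All partial sums lie in $\{0,\dots,C\}^2$, where $C=\sum_e c(e)$. Listing the attainable partial sums for $i=1,\dots,r$ in turn thus solves the problem in pseudo-polynomial time.

For hardness, we use the reduction from Partition in [1]. For each $a_i$, form a subset with demands $(1,2)$, one fixed element of cost $a_i$, and two free elements of costs $0$ and $2a_i$. Then $\gamma_i(0)=(0,2a_i)$ and $\gamma_i(1)=(a_i,a_i)$. Add a subset with demands $(1,0)$ consisting of one free element of cost $2w$. For $z\in\{0,1\}^n$ and $\sigma=\sum_i a_iz_i$, the cost is

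$$\max\{2w+\sigma,\ 4w-\sigma\}=3w+|\sigma-w|.$$

So the optimum is at most $3w$ exactly when the Partition instance has a solution. ∎

Theorems 4.1 and 4.2 prove part 1 of Theorem 3.1.

## 5. Robust shortest path problem

### 5.1. Notations and problem definition

As in [1], paths are directed and do not repeat vertices.

**Definition 5.1 (RobSP≡).** The ground set is the arc set of a digraph. Scenario $\lambda$ prescribes a vertex pair $(s^\lambda,t^\lambda)$. Its solutions are the arc sets of the $(s^\lambda,t^\lambda)$-paths.

### 5.2. Complexity

The following lemma is the theorem of [4]. Appendix A proves it in full from 3DM.

**Lemma 5.1.** *Given a digraph $D$ and distinct vertices $s,t,s',t'$, it is $\mathcal{NP}$-hard to decide whether $D$ contains an $(s,t)$-path and an $(s',t')$-path that are vertex-disjoint.*

**Theorem 5.1.** *Feasibility of RobSP≡ is strongly $\mathcal{NP}$-complete, even with one fixed arc and two scenarios that have a common end vertex.*

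*Proof.* Add to $D$ a new vertex $v$ and the arcs $(t,v)$ and $(v,s')$. Let $(v,s')$ be the only fixed arc, and take the scenarios $(s,t')$ and $(v,t')$.

If $P$ and $Q$ are disjoint paths as in Lemma 5.1, then $PvQ$ and $vQ$ form a robust solution.

Conversely, the second path of a robust solution uses the fixed arc, because no other arc leaves $v$. The first path must use it too, and so it visits $t,v,s'$ consecutively. Deleting $v$ from this path leaves the two required disjoint paths in $D$. ∎

## 6. Robust minimum weight perfect $b$-matching problem

### 6.1. Notations and problem definition

**Definition 6.1 (RobPM≡).** The ground set is the edge set of a graph $G=(V,E)$ with edge capacities. Scenario $\lambda$ prescribes degree restrictions $b^\lambda:V\to\mathbb Z_{\ge0}$. Its solutions are the vectors $f\in\mathbb Z_{\ge0}^E$ that respect the capacities and satisfy $\sum_{e\ni v}f(e)=b^\lambda(v)$ for all $v\in V$.

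Suppose that all capacities are one, and that $b^\lambda$ is zero on a set $W$ and one elsewhere. Then the solutions of scenario $\lambda$ are the perfect matchings of $G-W$.

### 6.2. Complexity

**Theorem 6.1.** *Feasibility of RobPM≡ is strongly $\mathcal{NP}$-complete, even with two scenarios on a bipartite graph with unit capacities and zero-one degree restrictions.*

*Proof.* Given a 3DM instance, start with the vertex set $X\cup Y\cup Z$. For each triple $\tau=(x,y,z)\in T$, add two vertices $v_\tau,w_\tau$, the fixed edge $v_\tau w_\tau$, and the free edges $xv_\tau$, $w_\tau y$, $w_\tau z$:

```
                        ┌──── y
   x ──── v_τ ════ w_τ ─┤
                        └──── z
```

The resulting graph $G$ is bipartite, with $X\cup\{w_\tau:\tau\in T\}$ as one side. Scenario 1 asks for a perfect matching of $G-Z$, and scenario 2 for a perfect matching of $G-Y$.

Describe a choice of fixed edges by the set $S\subseteq T$ of triples whose fixed edge is *not* chosen. In $G-Z$, each triple forms a path $x\,v_\tau\,w_\tau\,y$ whose inner vertices have no other neighbors. To cover these inner vertices exactly once, we must take both outer edges if $\tau\in S$, and neither if $\tau\notin S$. Therefore:

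- the choice can be completed in scenario 1 if and only if $S$ covers every element of $X\cup Y$ exactly once;
- by symmetry, it can be completed in scenario 2 if and only if $S$ covers every element of $X\cup Z$ exactly once.

Both conditions hold if and only if $S$ solves the 3DM instance. ∎

This completes the proof of Theorem 3.1. With one further cited result, the same construction gives more.

**Corollary 6.1.** *Theorem 6.1 remains true for planar bipartite graphs of maximum degree three.*

*Proof.* Dyer and Frieze [3] show that 3DM is $\mathcal{NP}$-complete when the element–triple incidence graph is planar and each element lies in at most three triples. Our graph $G$ is this incidence graph with one edge per triple subdivided. Subdivision preserves planarity and the degree bound. ∎

## 7. Conclusion

With two scenarios, strong $\mathcal{NP}$-completeness of feasibility for RobSP≡ and RobPM≡ follows from three-dimensional matching by elementary arguments. For matchings, each scenario checks two of the three coordinates, and the fixed edges make both scenarios check the same triples. For paths, one scenario prescribes an arc, and the other must reach and leave that arc along disjoint routes. For RobRS≡, the subsets interact only through the objective. Feasibility is therefore easy, and with two scenarios the optimization problem is weakly $\mathcal{NP}$-hard.

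## A. Appendix

*Proof of Lemma 5.1.* Take a 3DM instance with $X=\{x_1,\dots,x_n\}$. Solving it means choosing a triple through each $x_i$ so that no two chosen triples intersect. List all pairs of distinct intersecting triples as $\{\tau_j^0,\tau_j^1\}$, $j\in[m]$. We may assume $m\ge1$, since otherwise the instance is trivial.

**Construction.** Take vertices $f_0,\dots,f_m$ and $g_0,\dots,g_m$. For each $j\in[m]$, add a *switch*. It consists of a directed cycle on six new vertices,

$$u_j^0\to p_j^0\to q_j^0\to u_j^1\to p_j^1\to q_j^1\to u_j^0,$$

and, for both $\varepsilon\in\{0,1\}$, the arcs

$$f_{j-1}\to u_j^\varepsilon\to g_{j-1},\qquad p_j^\varepsilon\to f_j,\qquad g_j\to q_j^\varepsilon .$$

Call the arc $p_j^\varepsilon\to q_j^\varepsilon$ a *gate* of the triple $\tau_j^\varepsilon$. For each $\varepsilon$, the switch contains the disjoint paths

$$F_j^\varepsilon=f_{j-1}\,u_j^\varepsilon\,p_j^\varepsilon\,f_j\qquad\text{and}\qquad B_j^\varepsilon=g_j\,q_j^\varepsilon\,u_j^{1-\varepsilon}\,g_{j-1}.$$

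Together they occupy all vertices of the six-cycle except the two ends of the gate of $\tau_j^{1-\varepsilon}$.

Next, add vertices $h_0,\dots,h_{n-1}$ and put $h_n=g_m$. For each $i$ and each triple $\tau$ through $x_i$, use new arcs to link $h_{i-1}$, all gates of $\tau$ in any order, and $h_i$ into a path. This path is the *track* of $\tau$. Different tracks have disjoint interiors. Every new arc starts at an $h$- or $q$-vertex and ends at an $h$- or $p$-vertex.

The digraph is constructed in polynomial time. We ask for vertex-disjoint paths $P$ from $f_0$ to $f_m$ and $Q$ from $h_0$ to $g_0$.

**From a 3DM solution to paths.** Let $S$ be a solution. For each $j$, choose $\varepsilon_j$ with $\tau_j^{\varepsilon_j}\notin S$. Let $R$ be the $(h_0,h_n)$-path formed by the tracks of $S$. It avoids the gates of all $\tau_j^{\varepsilon_j}$, so

$$P=F_1^{\varepsilon_1}\cdots F_m^{\varepsilon_m}\qquad\text{and}\qquad Q=R\,B_m^{\varepsilon_m}\cdots B_1^{\varepsilon_1}\tag{A.1}$$

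are vertex-disjoint paths.

**From paths to a 3DM solution.** Let $P$ and $Q$ be vertex-disjoint paths with the required ends. Suppose that $f_{j-1}\in P$ and $g_{j-1}\in Q$ for some $j\in[m]$, as is the case for $j=1$. We follow $P$ forwards and $Q$ backwards. The successor of $f_{j-1}$ on $P$ is $u_j^\varepsilon$ for some $\varepsilon=\varepsilon_j$. In each of the next five steps there are two candidates, and one already belongs to the other path.

| Step | Candidate on the other path | Forced vertex |
|---|---|---|
| predecessor of $g_{j-1}$ on $Q$ | $u_j^{\varepsilon}$ | $u_j^{1-\varepsilon}$ |
| successor of $u_j^\varepsilon$ on $P$ | $g_{j-1}$ | $p_j^\varepsilon$ |
| predecessor of $u_j^{1-\varepsilon}$ on $Q$ | $f_{j-1}$ | $q_j^\varepsilon$ |
| successor of $p_j^\varepsilon$ on $P$ | $q_j^\varepsilon$ | $f_j$ |
| predecessor of $q_j^\varepsilon$ on $Q$ | $p_j^\varepsilon$ | $g_j$ |

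Thus $P$ contains $F_j^{\varepsilon_j}$ and $Q$ contains $B_j^{\varepsilon_j}$. By induction on $j$, the paths have the form (A.1) for some path $R$ from $h_0$ to $h_n=g_m$.

Apart from its last vertex, $R$ contains no $f$-, $g$-, or $u$-vertex, since these are all occupied by the paths $F_j^{\varepsilon_j}$ and $B_j^{\varepsilon_j}$. Hence $R$ uses only arcs of tracks, and it consists of one whole track from $h_{i-1}$ to $h_i$ for each $i\in[n]$. This selects a triple through each $x_i$. No triple $\tau_j^{\varepsilon_j}$ is selected, because its track meets $P$ in $p_j^{\varepsilon_j}$. So no two selected triples intersect, and they solve the 3DM instance. ∎
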